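# COMPLEMENTARITY ALGORITHMS WITH MANY RESTARTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Todd extended Lemke's algorithm, with covering vector of ones, by restarting from the points at which it fails. We determine, up to a polynomial factor, how many restarts this can require on non-degenerate problems. For all large $n$ we construct an $n\times n$ matrix on which Todd's first algorithm always succeeds, but for one right-hand side must trace $\Omega(2^n/(\sqrt n\log^4 n))$ paths, however it chooses them. No path has more than three pivots. If the algorithm can succeed, $2^n$ well-chosen paths always suffice. If only boundedly many labels are ever duplicated, as in our examples, we show that $O(2^n/\sqrt n)$ suffice. We also show that recognizing the matrices processed by this algorithm is PSPACE-complete, and find the exact worst case of Todd's second, memoryless algorithm on the class he proved it to process. The lower bound carries over to reaching a specified equilibrium of a bimatrix game.

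## 1. Introduction

Given an $n\times n$ matrix $M$ and a vector $q$, the linear complementarity problem (LCP) asks for $w,z$ with

$$w=Mz+q,\qquad w,z\ge 0,\qquad w^Tz=0. \tag{1}$$

$M$ is a *Q-matrix* if (1) is solvable for every $q$. We write $e$ for a vector of ones, $e_j$ for a unit vector, and $E=ee^T$. Throughout, $n\ge2$.

Todd [17] embeds (1) in the bounded system

$$w=q+z_0e+Mz,\qquad w_0=k-z_0-e^Tz,\qquad w_0,z_0,w,z\ge0. \tag{2}$$

Here $k$ exceeds $z_0+e^Tz$ at every vertex of the polyhedron obtained by omitting $w_0$. The vertices of (2) correspond to the vertices and unbounded edges of that polyhedron, so we may take $k$ as large as we please. Call $q$ *non-degenerate* if no solution of (2) has more than $n+1$ zero variables.

Label $i\in\{0,\dots,n\}$ is *missing* at a point if $w_iz_i>0$, and *duplicated* if $w_i=z_i=0$. A point is *$i$-almost complementary* ($i$-a.c.) if no label other than $i$ is missing, and *complementary* if none is. A complementary vertex is *desirable* (d.c.) if $z_0=0$, when it solves (1). Otherwise $w_0=0$ and it is *undesirable* (u.c.). The *initial solution* is the u.c. solution with $z=0$.

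The $i$-a.c. vertices and edges form a graph $G_i$, and $G$ is the union of these graphs. Each complementary vertex is an end of one path of $G_i$. A *search* in $G_i$ follows that path to its other end. Lemke's algorithm [7] is the search in $G_0$ from the initial solution. Todd's two extensions begin with this search and stop at the first d.c. solution.

- **Algorithm 1** repeatedly makes any untried search from any u.c. solution found so far.
- **Algorithm 2** searches $G_0,G_1,\dots,G_n,G_0,\dots$ in turn, each time from the last solution found. It fails if a search in $G_n$ returns it to the initial solution.

Let $\sigma(M,q)$ be the least number of consecutive searches leading from the initial solution to a d.c. solution, or $\infty$ if there is no such route. Algorithm 1 succeeds exactly when $\sigma<\infty$. Any rule for choosing the searches, whatever its memory or foresight, needs at least $\sigma$ of them. There are at most $2^n$ u.c. solutions, so a finite $\sigma$ is at most $2^n$.

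Earlier lower bounds concern single paths. Murty [10] showed that Lemke's path can be exponentially long. Morris [9], and Savani and von Stengel [13] for games, made all paths from the starting point long. Goldberg, Papadimitriou and Savani [4] showed that finding the end of any Lemke–Howson path from the starting point is PSPACE-complete. In all these cases one search finds a solution. It is also known that some solutions cannot be reached by any number of searches [1, 15, 17]. We know of no earlier exponential lower bound on a finite $\sigma$. In our examples every path has bounded length, so the restarts are the only source of difficulty.

In §2 we turn a system of inequalities in 0-1 variables into a Q-matrix. In §3 we use this to show that $\sigma$ can be nearly $2^n$, and we prove the upper bound for boundedly many duplicated labels.

In §4 we take up Todd's question of which matrices his algorithms process. For algorithm 1 the class is PSPACE-complete. On the class for which he proved algorithm 2 successful, its worst case is exactly $(n+1)(2^{n-1}-1)+1$ searches.

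In §5 we treat bimatrix games, and in §6 we say what remains open.

## 2. The Constructions

Let $A$ be $n\times n$, and put

$$P=\{p\ge0:\ s(p)=e-Ap\ge0\}.$$

Suppose $P$ is bounded and non-degenerate, so that at most $n$ of the variables $p_i,s_i$ vanish at any point. The pairs $(s_i,p_i)$ define labels $1,\dots,n$ and a.c. paths as above. The *network* of $P$ has the complementary vertices as nodes, and joins the two ends of each a.c. path.

Let $t\ne0$ be a complementary vertex, at distance $\Delta\le\infty$ from $0$ in the network. Choose $c$ with $c^Tt>1$ and $c^Tp<1$ at every other vertex $p$, and set

$$M=ec^T-A. \tag{3}$$

For rational data, such a $c$ can be found in polynomial time. Let $f$ be the sum of the variables vanishing at $t$. Cramer's rule gives a $\delta>0$ of polynomial length with $f>\delta$ at all other vertices. Define $c$ by $1-c^Tp=(f(p)-\delta)/(f(0)-\delta)$.

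**Lemma 1.**

a) $M$ is a Q-matrix, and $\sigma(M,q)\le\Delta$ for every non-degenerate $q$.

b) For each $j$, the vector $q=-e_j$ is non-degenerate, (1) has exactly one solution, and $\sigma(M,q)=\Delta$.

**Proof.** Let $P'=\{p\in P: c^Tp\le1\}$. This non-degenerate polytope has the vertices of $P$ other than $t$, and new vertices $t^1,\dots,t^n$. Here $t^i$ lies on the edge at $t$ along which label $i$ is missing. Put $h=z_0+c^Tz$, so that $w=q+he-Az$. Since $P$ is bounded,

$$z\ge0 \text{ and } Az\le0 \text{ imply } z=0. \tag{4}$$

(a) Divide the variables on the facet $w_0=0$ by $k$. For large $k$ we get a small perturbation of the system

$$z_0,z\ge0,\qquad w=he-Az\ge0,\qquad z_0+e^Tz=1.$$

In this system $h>0$, for otherwise (4) gives $z=0$ and $h=z_0=1$. The substitution $p=z/h$ maps it projectively onto $P'$, with $w=hs(p)$ and $z_0=h(1-c^Tp)$. A bounded non-degenerate system keeps its feasible bases under small perturbations. So the facet $w_0=0$ is a copy of $P'$. The u.c. solutions are the complementary vertices of $P$ other than $t$, and the initial solution is $0$.

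Let $i\ge1$. A search in $G_i$ from a u.c. solution stays on this facet until $z_0$ vanishes. It therefore follows the $i$-a.c. path of $P$, and has the same end unless that end is $t$. In that case it arrives at $t^i$, and $w_0$ enters the basis. From then on $z_0$ stays zero unless label 0 is duplicated again. But $t^i$ is the only $i$-a.c. vertex with $w_0=z_0=0$, and a path does not repeat a vertex. So the search ends at a d.c. solution.

This proves $\sigma\le\Delta$. Starting from a neighbor of $t$ in the network, it also shows that (1) is solvable for every non-degenerate $q$. These $q$ are dense, and the solvable $q$ form a finite union of closed cones. Hence $M$ is a Q-matrix.

(b) If $q=-e_j$, then $h>0$ throughout (2), for otherwise (4) gives $z=0$ and $w_j=h-1<0$. With $p=z/h$ and $\eta=1/h$, system (2) becomes

$$p\in P',\qquad (1-c^Tp+e^Tp)/k\le\eta\le s_j(p).$$

This is a small perturbation of the wedge

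$$W=\{(p,\eta):p\in P',\ 0\le\eta\le s_j(p)\},$$

in which $\eta$ stands for $w_0$ and $s_j-\eta$ for $w_j$. Replacing $s_j$ by these two variables adds at most one zero at any point. So $W$ is non-degenerate, and we may identify (2) with it.

A 0-a.c. point of $W$ has $p_is_i=0$ for $i\ne j$. A d.c. solution therefore has $p=t^j$, and then $p_j>0$ forces $\eta=s_j(t^j)$. Thus the solution is unique.

For the same reason, a search in $G_0$ projects into a single $j$-a.c. path of $P$. A u.c. solution is determined by its projection. So a search in $G_0$ from a u.c. solution ends either at the other end of that path or at the d.c. solution. The latter is possible only if the path contains $t^j$, and so ends at $t$. Together with (a), this shows that every search from a u.c. solution imitates one edge of the network, the d.c. solution standing for $t$. Hence $\sigma\ge\Delta$. ∎

We next build polytopes whose networks we can control. A *maze* is a set

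$$X=\{y\in\{0,1\}^N: By\le b\}$$

given by $K\ge1$ inequalities with integer data. Two points of $X$ are adjacent if they differ in one coordinate. By complementing coordinates we can move any chosen point of $X$ to the origin, so assume $0\in X$.

Obtain $C$ by dividing row $j$ of $B$ by $b_j+\varepsilon^j$, where $0<\varepsilon<1$. Let $n=N+K$ and

$$A=\begin{pmatrix}I&0\\ C&I\end{pmatrix},\qquad r(y)=e-Cy. \tag{5}$$

Then $P=\{(y,y'):0\le y\le e,\ 0\le y'\le r(y)\}$, which is bounded.

**Lemma 2.** For a small $\varepsilon$, computable in polynomial time, $P$ is non-degenerate and:

a) its complementary vertices are the $(y,y')$ with $y\in X$ and each $y'_j\in\{0,r_j(y)\}$;

b) each a.c. path has at most two pivots, and only one for the last $K$ labels;

c) two nodes of the network are connected if and only if their $y$-parts are connected in $X$, and their distance is at least the distance in $X$.

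**Proof.** At a point of $P$, let $J=\{j:r_j(y)=0\}$, and let $F$ index the fractional coordinates of $y$. At most $n-|F|+|J|$ variables vanish. If $|J|>|F|$, there is a non-zero integer vector $\pi$ with $\pi^TB_{JF}=0$. Its entries can be bounded in absolute value by a number $U$ of polynomial length depending only on $B$. Then

$$\sum_{j\in J}\pi_j\varepsilon^j=\pi^T(By-b)_J$$

is an integer. For $\varepsilon<1/(U+1)$ the left side is non-zero and less than 1 in absolute value, a contradiction. So $P$ is non-degenerate.

A 0-1 vector $y$ has $r(y)>0$ if $y\in X$, and some $r_j(y)<0$ otherwise. This gives (a).

The path for label $N+j$ moves $y'_j$ to its other bound in one pivot. The path for label $i\le N$ moves $y_i$ towards its other bound, while each $y'_j$ stays at $0$ or at $r_j(y)$. If the neighboring 0-1 point is in $X$, it is reached in one pivot. If not, some $r_j$ vanishes first, and label $N+j$ is duplicated. The variable of that pair which had been zero now enters. It equals $r_j(y)$, so $y_i$ moves back, and the second pivot ends at the original $y$. This proves (b) and (c). ∎

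Given a target $y^*\in X$, we apply (3) to (5) with $t=(y^*,r(y^*))$, and call $M$ the *matrix of the maze*.

**Lemma 3.** The matrix $M$ of a maze is a Q-matrix, and $M+I$ has rank at most $K+1$. Moreover:

a) if $y^*$ is connected to $0$ in $X$, algorithm 1 succeeds for every non-degenerate $q$;

b) $\sigma(M,-e_n)$ is at least the distance from $0$ to $y^*$ in $X$, and is infinite if they are not connected;

c) for $q=-e_n$, every search takes at most three pivots, and at most $K+1$ labels are ever duplicated.

**Proof.** The rank bound is clear from (3) and (5). Lemmas 1 and 2 give the Q-property, (a) and (b).

For (c), use the wedge $W$ with $j=n$. The $n$-a.c. paths of $P$ are single edges. A search in $G_0$ runs along at most two sides of the triangle over such an edge, possibly cut short by $z_0=0$. Any other search between u.c. solutions takes at most two pivots, as does reaching $t^i$. Since $s_n(t)=0$, the d.c. solution is the only vertex of $W$ with $z_0=0$ and $\eta>0$. So it is one pivot from $t^i$. Finally, $w_i+z_i=h>0$ for $1\le i\le N$, so these labels are never duplicated. ∎

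**Example 1.** The maze $y_1=y_2$ consists of two non-adjacent points. Here one may take

$$A=\begin{pmatrix}1&0&0&0\\0&1&0&0\\2&-2&1&0\\-2&2&0&1\end{pmatrix},\qquad t=e,\qquad M=\tfrac4{15}E-A,$$

since $P$ is non-degenerate and its other vertices have coordinate sum at most $7/2$. Thus $M$ is a Q-matrix of order four. For $q=-e_4$, algorithm 1 fails to find the only solution, $z=(4,4,4,3)^T$. The example of failure in [17] has order seven.

## 3. The Number of Searches

Exponentially long mazes are known from work on satisfiability and reconfiguration [2, 5]. For us, however, each variable and each inequality costs a row of $M$. To come near $2^n$ we need a maze with few inequalities that wastes almost no variables. We build a binary counter whose digits are held in place by two check sums. These locate a changed digit, as in Varshamov–Tenengolts codes. Between increments, the storage for the check sums serves as a second counter.

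**Lemma 4.** There is a constant $K_0$ such that, for all large $N$, some maze with $N$ variables and $K_0$ inequalities has two connected points at distance $\Omega(2^N/(\sqrt N\log^4N))$.

**Proof.** *Step 1: programs.* A *program* is a finite graph whose nodes, the *phases*, each carry a condition. A condition is a list of integer linear inequalities in a common set of 0-1 variables. A *state* is a phase together with an assignment satisfying its condition. A *move* passes between two states, either by flipping one variable or by changing to an adjacent phase.

To turn a program into a maze, add a 0-1 flag $f_\phi$ for each phase $\phi$. Require $\sum f_\phi\ge1$, and $f_\phi+f_\psi\le1$ for distinct non-adjacent phases. Replace each inequality $g\le0$ of phase $\phi$ by $g\le\Lambda(1-f_\phi)$, with $\Lambda$ large. Identify a state with the point at which only its own flag is raised.

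Each move can be imitated by one or two steps in the maze. Conversely, along a walk in the maze, keep track of one raised flag, and switch to another when it is lowered. This gives a walk of the program that is no longer. So it suffices to find two distant connected states in a program with boundedly many phases and inequalities.

*Step 2: adding one.* Take a *tape* $x=(x_2,\dots,x_{m+1})$ of 0-1 variables, representing $\nu(x)=\sum_j2^{j-2}x_j$. Let $L=\lceil\log_2(m+3)\rceil$. Take non-negative integer *registers* $\alpha,\beta,\gamma$, written with $L$, $2L$ and $L$ binary variables. Put

$$u=\alpha-\sum_jx_j,\qquad v=\beta-\sum_jjx_j.$$

The following routine has seven phases. The last column assigns a *value* to each state.

| Phase | Condition | Free registers | Value |
|---|---|---|---|
| In | $u=2$ | $\beta,\gamma$ | $\nu(x)+1$ |
| Scan | $u=v$ | $\gamma$ | $\nu(x)+2^{u-2}$ |
| Clear | $(u,v)=(\gamma,\gamma)$ or $(\gamma+1,2\gamma)$ | none | $\nu(x)+2^{u-2}$ |
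| Carry | $u=\gamma+1$ | $\beta$ | $\nu(x)+2^{u-2}$ |
| Set | $(u,v)=(\gamma,\gamma)$ or $(\gamma-1,0)$ | none | $\nu(x)+2^{\gamma-2}$ or $\nu(x)$, respectively |
| Done | $v=0$ | $\alpha,\gamma$ | $\nu(x)$ |
| Out | $u=2$ | $\beta,\gamma$ | $\nu(x)$ |

Clear and Set also require $2\le\gamma\le m+1$. The edges form the path In–Scan–Set–Done–Out and the triangle on Scan, Clear and Carry. The alternative in Clear is expressed linearly by putting $\delta=u-\gamma$ and requiring

$$0\le\delta\le1,\qquad |v-\gamma|\le(m+1)\delta,\qquad |v-2\gamma|\le(m+1)(1-\delta).$$

Set is expressed in the same way.

We claim that no move changes the value. An equation prevents the flip of any variable that has a non-zero coefficient in it. So outside Clear and Set only the free registers can change, and the value does not depend on them. (In Scan, the coefficient of $x_j$ in $u-v$ is $j-1\neq0$.)

In Clear and Set, since $\gamma\ge2$, any two of $u,v,\gamma$ determine the third. So no register digit can flip. A flip of $x_j$ changes $(u,v)$ by $\pm(1,j)$. It must therefore pass between the two alternatives, with $j=\gamma$. From the first alternative to the second, $x_\gamma$ goes from 1 to 0 in Clear, and from 0 to 1 in Set. Both flips preserve the value.

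Finally, the values in adjacent phases agree wherever both conditions hold. For Set, note that $u=v$ forces the first alternative and $v=0$ the second. This proves the claim.

If $x\ne e$, the routine can in fact increase $\nu(x)$ by one. From In, adjust $\beta$ to make $v=2$ and enter Scan. There make $\gamma=u$. If $x_\gamma=1$, flip it in Clear, restore $v=u$ in Carry, return to Scan and repeat. If $x_\gamma=0$, flip it in Set, make $u=2$ in Done, and enter Out. The registers are long enough for all these values.

*Step 3: two counters.* The $R=4L$ digits of $\alpha,\beta,\gamma$ form a string $x'$. Take a second copy of the routine, marked by primes, with tape $x'$ and new registers. These have $R'=4\lceil\log_2(R+3)\rceil$ digits in all. Take one more register $\lambda$, of $\ell=\lceil\frac12\log_2m\rceil$ digits. Add to every primed phase the equation

$$\sum_jx_j=\lfloor m/2\rfloor+\lambda. \tag{6}$$

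Call $x$ *central* if (6) holds for some value of $\lambda$. Since $2^\ell\ge\sqrt m$, the central limit theorem shows that at least $2^m/3$ tapes are central when $m$ is large. The tape $e$ is then not central.

Add six more phases:

- $S_1$ and $T_1$ require (6).
- $S_2$ requires (6) and $e^Tx'=0$, while $T_2$ requires (6) and $e^Tx'=R$.
- Low requires $u=2$ and $\sum x_j\le\lfloor m/2\rfloor-1$.
- High requires $u=2$ and $\sum x_j\ge\lfloor m/2\rfloor+2^\ell$.

Join them by the paths

Out–$S_1$–$S_2$–In′, Out′–In′, Out′–$T_2$–$T_1$–In, Out–Low–In, Out–High–In.

For every $x$ we can now pass from Out to In. If $x$ is not central, use Low or High. If it is central, adjust $\lambda$, erase $x'$ in $S_1$, and make $u'=2$ in $S_2$. Then count $x'$ up to $e$, and restore $u=2$ in $T_1$. Hence a state of Out with $x=0$ is connected to a state of Out with $x=e$.

To bound their distance, let $D=2^R-1$, and let $\kappa(a)$ be the number of central tapes $x$ with $\nu(x)<a$. Define

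$$\Phi=\begin{cases}D\,\kappa(\text{value})&\text{in the first routine,}\\ D\,\kappa(\nu(x))&\text{in Low, High, }S_1,\ S_2,\\ D\,\kappa(\nu(x))+\text{value}'&\text{in the second routine,}\\ D\,\kappa(\nu(x))+D&\text{in }T_1,\ T_2.\end{cases}$$

Outside the first routine, an equation holds $x$ fixed. With Step 2, this shows that $\Phi$ is unchanged by flips and by changes of phase within a routine. It changes by one along $S_2$–In′ and Out′–In′. It is unchanged along the other new edges. For those ending at In, this is because $\kappa(\nu(x)+1)-\kappa(\nu(x))$ is 1 for central $x$ and 0 otherwise.

At our two states, $\Phi=0$ and $\Phi\ge D2^m/3$. So their distance is $\Omega(2^{m+R})$.

There are twenty phases, and the number of inequalities does not depend on $m$. The maze has $N_m=m+R+\ell+R'+20$ variables, where $2^\ell=O(\sqrt m)$ and $2^{R'}=O(\log^4m)$. This proves the lemma for $N=N_m$. The differences $N_{m+1}-N_m$ are bounded, so adding unused variables covers all large $N$. ∎

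**Theorem 1.** There are constants $c_0>0$ and $K$ with the following property. For all large $n$ there are an $n\times n$ Q-matrix $M$ and a non-degenerate $q$ such that:

a) algorithm 1 succeeds on $M$ for every non-degenerate right-hand side;

b) $\displaystyle \sigma(M,q)\ge c_0\,\frac{2^n}{\sqrt n\,\log^4n}$;

c) for this $q$, (1) has exactly one solution, every search takes at most three pivots, and at most $K$ labels are ever duplicated.

**Proof.** Take the maze of Lemma 4 with $N=n-K_0$. Move one of its two distant points to the origin and use the other as target. Apply Lemmas 1(b) and 3 with $q=-e_n$. ∎

Thus the bound $\sigma\le2^n$ is tight up to a polynomial factor. Our next result shows that, with boundedly many duplicated labels, the factor $\sqrt n$ in (b) cannot be removed. Its first part extends O'Neil's bound [11] on the number of edges of a cube cut by a hyperplane.

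For a simplicial complex $\Sigma$, let $\mathbb R[\Sigma]$ be the polynomial ring modulo the monomials whose supports are not faces. We use the hard Lefschetz theorem in the following form (Stanley [16]).

*Let $\Sigma$ be the boundary complex of a simplicial $d$-polytope, and let $\theta_1,\dots,\theta_d,\omega$ be generic linear forms. Then $H=\mathbb R[\Sigma]/(\theta_1,\dots,\theta_d)$ vanishes in degrees above $d$, and multiplication by $\omega^{d-2i}$ is a bijection $H_i\to H_{d-i}$ for $i\le d/2$.*

The idea of applying this to a subcomplex goes back to Kalai [6].

**Theorem 2.** Let $M$ be any $n\times n$ matrix, and let $q$ be non-degenerate.

a) Each label is duplicated at no more than $\sqrt n\,2^{n-1}$ nodes of $G$.

b) If at most $K$ labels are duplicated at nodes of $G$, and $\sigma(M,q)<\infty$, then $\sigma(M,q)\le(2K+6)2^n/\sqrt n$.

**Proof.** (a) If the face $w_j=z_j=0$ of (2) is non-empty, it is a simple polytope of dimension $d=n-1$. Among the other $2n$ variables, the sets vanishing together somewhere on this face form the boundary complex $\Sigma$ of a simplicial $d$-polytope. Let $\Sigma'$ consist of the faces containing no pair $\{w_i,z_i\}$. We must bound the number $f$ of faces of $\Sigma'$ with $d$ elements.

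Let $H'=\mathbb R[\Sigma']/(\theta_1,\dots,\theta_d)$. A homogeneous basis of $H'$ lifts to generators of $\mathbb R[\Sigma']$ as a module over the polynomials in the $\theta_i$. So the part of $\mathbb R[\Sigma']$ of degree at most $a$ has dimension at most $\binom{a+d}d\dim H'$. It contains $\binom ad f$ independent monomials whose supports have $d$ elements. Letting $a\to\infty$ gives $f\le\dim H'$.

Since $H'$ is a quotient of $H$, it vanishes in degrees above $d$, and $\omega^{d-2i}$ maps $H'_i$ onto $H'_{d-i}$. Hence $\dim H'_{d-i}\le\dim H'_i$ for $i\le d/2$.

Also, $H'$ is a quotient of the polynomial ring in $2n$ variables modulo the $n$ products $w_iz_i$ and the $n-1$ generic linear forms. These form a regular sequence, so the latter ring has Hilbert series $(1+\tau)^n/(1-\tau)$. Thus $\dim H'_i\le\sum_{l\le i}\binom nl$. Altogether,

$$f\le\sum_{i=0}^d\ \sum_{l\le\min(i,d-i)}\binom nl=\sum_{l<n/2}(n-2l)\binom nl=\frac12\sum_{l=0}^n|n-2l|\binom nl\le\sqrt n\,2^{n-1}.$$

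The last step uses the Cauchy–Schwarz inequality and $\sum_l(n-2l)^2\binom nl=n2^n$.

(b) A shortest route contains $\sigma$ distinct u.c. solutions. Call one of them *open* if at least $n/2$ of its searches in $G_1,\dots,G_n$ take a single pivot. Such searches end at distinct u.c. solutions. No u.c. solution is one search away from more than three solutions on the route, or the route could be shortened. So at most $3\cdot2^n/(n/2)$ are open.

Each of the others has more than $n/2$ edges to non-complementary nodes of $G$. These nodes have degree two, and by (a) there are at most $K\sqrt n\,2^{n-1}$ of them. So at most $2K2^n/\sqrt n$ solutions on the route are not open. Adding the two bounds gives (b). ∎

## 4. Two Classes of Matrices

Say that an algorithm *processes* $M$ if it solves (1) for every non-degenerate $q$ for which a solution exists. Todd [17, §2] asks which matrices his algorithms process. For algorithm 1 we use a result of Cardinal, Demaine, Eppstein, Hearn and Winslow [2, §4]:

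*Deciding whether two given points of a maze are connected is PSPACE-complete, even when the number of inequalities is bounded by a suitable constant.*

**Theorem 3.** The following problems are PSPACE-complete for rational data:

a) to decide whether algorithm 1 processes $M$;

b) to decide whether it succeeds on $M$ and a given non-degenerate $q$.

Both remain hard for Q-matrices with the rank of $M+I$ bounded by a suitable constant. Problem (b) remains hard if, in addition, every search takes at most three pivots.

**Proof.** The matrix of a maze is computable in polynomial time. By Lemma 3, algorithm 1 processes it if the two points are connected, and otherwise fails on the solvable problem with $q=-e_n$. This gives hardness.

Problem (b) is a reachability question in $G$, whose nodes are bases and whose edges can be tested in polynomial time. It is in PSPACE by Savitch's theorem.

For (a), non-degeneracy and the graph $G$ depend on $q$ only through the signs of the $n\times n$ minors of $(I,M,e,q)$ that use the last column. These are linear forms in $q$ with coefficients of polynomial length. So every attainable sign pattern is attained by a rational $q$ of polynomial length. In polynomial space we can run through all such $q$, and test non-degeneracy, solvability and success for each. ∎

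Hence, unless PSPACE equals the polynomial hierarchy, no condition in that hierarchy describes the matrices processed by algorithm 1. This excludes conditions of the same logical form as copositivity or positivity of all principal minors.

We turn to algorithm 2. Let $\mathcal S_n$ be the class, based on work of Saigal [12], of $n\times n$ matrices with $m_{ij}>0$ for $i\ne j$ and $v^TM<0$ for some $v>0$. Todd [17, Theorem 4] shows that algorithm 2 processes these after multiplication by a large scalar. Such a factor only rescales $z$ in the unbounded polyhedron. It does not affect $G$, and we omit it.

**Theorem 4.** The largest number of searches made by algorithm 2, over all $M\in\mathcal S_n$ and all non-degenerate $q$ for which (1) is solvable, is exactly

$$(n+1)(2^{n-1}-1)+1.$$

**Proof.** Let $A=-M$. A matrix with non-positive off-diagonal entries and $v^TA>0$ for some $v>0$ has a non-negative inverse (Fiedler and Pták [3]). This applies to every principal submatrix of $A$. For a partition $I,J$ of $\{1,\dots,n\}$, setting $w_I=0$ and $z_J=0$ gives

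$$z_I=A_{II}^{-1}(q_I+z_0e),\qquad w_J=q_J+z_0e-A_{JI}z_I. \tag{7}$$

All these variables increase strictly with $z_0$, so every $I$ gives a u.c. solution. Denote it by the indicator string $x$ of $I$. For $i\ge1$, a search in $G_i$ simply flips $x_i$.

Let $\mu(x)$ be the end of the search in $G_0$ from $x$, left undefined if that end is desirable. A full round of $n+1$ searches takes $x$ to the complement of $\mu(x)$.

If $z$ solves (1), then $Az\le q$, so $A^{-1}q\ge z\ge0$. Hence for $x=e$ we can decrease $z_0$ to zero in (7), and $\mu(e)$ is undefined.

Join each string to its complement, and to its image under $\mu$ if there is one. All degrees are at most two, and $e$ has degree one. So the component of $e$ is a path $e,\,0,\,\mu(0),\dots$, which ends at another string where $\mu$ is undefined. Algorithm 2 follows this path from $0$. There are only $2^{n-1}$ complementary pairs of strings, and the first is $\{e,0\}$. So it makes at most $2^{n-1}-1$ full rounds, followed by one successful search.

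To attain the bound, first let $M_0$ have $-1$ on the diagonal, $1$ just below it, and $0$ elsewhere. Let $q_1=n^2$, and $q_i=i-n-1$ for $i\ge2$. On the edge (7) belonging to $x$, the basic variable of label $i$ has the value $r_i$, where

$$r_1=q_1+z_0,\qquad r_i=q_i+z_0+x_{i-1}r_{i-1}.$$

Suppose the first zero of $x$ is in position $a<n$. Then $r_1,\dots,r_a$ are positive for all $z_0\ge0$. Also $r_{a+1}=z_0-(n-a)$, and $r_i\ge1$ for $i>a+1$ as long as $z_0\ge n-a$. So as $z_0$ decreases, $r_{a+1}$ is the only blocking variable. The same is true with $x_{a+1}$ flipped, and the two edges meet. Thus $\mu$ flips the digit after the first zero. If instead $x_1=\dots=x_{n-1}=1$, all $r_i$ are positive at $z_0=0$, and $\mu(x)$ is undefined.

These comparisons are strict. They persist for $M=M_0+\varepsilon E$ with small $\varepsilon>0$, and for a nearby non-degenerate $q$. Taking $v=(n,n-1,\dots,1)^T$ shows that $M\in\mathcal S_n$.

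Now put $g_i=x_i+x_1\pmod 2$ for $i=2,\dots,n$. Complementing $x$ leaves $g$ unchanged, and $x_1$ alternates from round to round. When $x_1=0$, the round flips $g_2$. When $x_1=1$, it flips the digit of $g$ after the first one. This is the successor rule of the reflected Gray code, which runs from $0$ through all $2^{n-1}$ strings to $(0,\dots,0,1)$. So there are exactly $2^{n-1}-1$ full rounds. ∎

Algorithm 2 never makes the same search from the same solution twice, so on any matrix it makes at most $(n+1)2^n$ searches. The class $\mathcal S_n$ therefore attains about half of this general bound.

The position of label 0 is responsible. In the order $G_1,\dots,G_n,G_0$, the first $n$ searches lead from $0$ to $e$. Every problem in Theorem 4 is then solved in $n+1$ pivots.

## 5. Bimatrix Games

Todd's bounded formulation of a bimatrix game [17, §4] has one undesirable solution, now usually called the artificial equilibrium. Its a.c. paths are the Lemke–Howson paths. An equilibrium is *accessible* if a chain of these paths joins it to the artificial one. The first path already finds some equilibrium, so the question here is how hard it is to reach a specified one.

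**Theorem 5.** Consider non-degenerate bimatrix games in which every Lemke–Howson path, from any equilibrium and for any label, has at most five pivots.

a) For all large $n$, some such $n\times n$ game has an accessible equilibrium that cannot be reached with fewer than $c_1 2^n/(\sqrt n\log^4n)$ paths, where $c_1>0$ is a constant.

b) It is PSPACE-complete to decide whether a given equilibrium of such a game is accessible.

**Proof.** With $A$ as in (5), take the imitation game [8] with payoff matrices $I$ and $A^T$. Adding constants to make the payoffs positive changes the two polytopes projectively and preserves their labels. These polytopes are $P$ and a cube, so the game is non-degenerate.

By [14, Proposition 1 and Theorem 5], the equilibria correspond one-to-one to the complementary vertices of $P$, with the artificial equilibrium at $0$. Also, the Lemke–Howson path for the $i$th strategy of either player projects to the $i$-a.c. path of $P$. Pivots alternate between the two polytopes, so by Lemma 2(b) each path has at most five.

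Part (a) now follows from Lemmas 2(c) and 4. Hardness in (b) follows from Lemma 2(c) and the result of [2] stated in §4. Membership follows from Savitch's theorem. ∎

## 6. Discussion

Restarting does make Lemke's algorithm more powerful. By Theorem 1, there are matrices processed by algorithm 1 that no version limited to $(2-\varepsilon)^n$ searches can process, for fixed $\varepsilon>0$ and large $n$. The same theorem limits what can be gained by refining the method. No rule for choosing restarts, and no faster way of following a single path, improves its worst case by more than a polynomial factor over listing all complementary bases.

These are bounds on the method as Todd defined it, with covering vector $e$. We do not claim that our examples are hard for other covering vectors or for other methods.

Two gaps remain. With boundedly many duplicated labels, Theorems 1 and 2 differ by a factor of order $\log^4n$. Without that restriction our only upper bound is $2^n$, and we do not know whether a finite $\sigma$ is always $o(2^n)$.
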